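# Additive Explanations under Dependence: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent inputs, the main effects of a function are given by Hoeffding's decomposition. For dependent inputs, three definitions compete: the additive projection of the generalized functional ANOVA, accumulated local effects (ALE) and partial dependence (PD). We prove that, under five natural requirements, there is no fourth.

Consider a linear rule that maps a model and an input density in dimension $d\ge 3$ to an additive function. Suppose that it reproduces additive models and the mean prediction, agrees with Hoeffding's decomposition under independence, commutes with monotone changes of units, and is continuous in the density. Suppose also that an explanation shared by two populations survives when they are pooled. Then the rule treats each feature by one of the three methods. There are exactly $3^d$ such rules, and exactly three that treat all features alike. No loss function, locality property or form of the rule is assumed.

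As a consequence, each method is characterized by two of three properties: being true to the model, being true to the data, and being stable over bounded densities. No such rule has all three.

## 1 Introduction

**Notations.** Let $I=[-1,1]$ and $[d]=\{1,\dots,d\}$. The input $\mathbf X$ has a density $p$ on $I^d$, and $p_i$, $p_{-i}$ are the densities of $X_i$ and of the remaining inputs $\mathbf X_{-i}$. We write $L^2=L^2(I^d)$. Inner products and norms refer to Lebesgue measure unless stated otherwise. The additive functions form a closed subspace $\mathcal A\subset L^2$. If $A$ is a linear operator on functions of one variable, $A^{(i)}$ denotes its action on the variable $x_i$.

An additive explanation of a model $f$ is a decomposition

$$f(\mathbf x)=f_\emptyset+\sum_{i=1}^d f_i(x_i)+g(\mathbf x),\qquad \mathbb E_p[f_i(X_i)]=0,\tag{1}$$

in which the curves $f_i$ are reported as main effects and the residual $g$ is attributed to interactions. Under independence the accepted choice is $f_i=\mathbb E[f\mid X_i]-\mathbb E[f]$ (Hoeffding, 1948).

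Under dependence this formula does not even recover an additive model, and three replacements are in common use. The generalized functional ANOVA relies on orthogonality in $L^2(p)$ (Stone, 1994; Hooker, 2007). Partial dependence averages over the law of the other inputs (Friedman, 2001). Accumulated local effects average a derivative (Apley and Zhu, 2020). The three agree under independence and disagree in general. This raises a basic question: are they three points in a large space of reasonable methods, where a better one may remain to be found?

Our starting point is the work of Ferrere et al. (2026a), who put forward the generalized ANOVA as the object common to additive explanations. Their Riesz basis shows that each component, multiplied by its marginal density, lies in a space that does not depend on $p$. The equations identifying the components are therefore *linear in the density*, and a decomposition valid in two populations is valid in their mixtures. They also note that the decomposition is unchanged by a reparametrization of the features. Ferrere et al. (2026b) develop the minimax theory of the additive case. We take these two properties as requirements and determine every method that meets them.

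Earlier comparisons place known methods in a common formalism (Gevaert and Saeys, 2024; Fumagalli et al., 2025), or evaluate the additive predictors that they induce (Selbæk and Hammer, 2026). Christiansen (2023) axiomatizes Shapley decompositions that involve no input law. Borgonovo et al. (2018) study the sets of laws that share an ANOVA expansion. Quintero et al. (2025) show that a strong requirement on comparisons between populations forces a decomposition to ignore the input law. To our knowledge, no classification of distribution-dependent main effects was available.

Our axioms have precedents in other fields. Consistency under pooling is used by Young (1975) for voting rules and by Billot et al. (2005) for beliefs, where it also yields a linear representation. Invariance under diffeomorphisms characterizes the Fisher–Rao metric (Bauer et al., 2016). Invariant bilinear *differential* operators were classified by Grozman (2005). Our rules are not assumed to be linear in $p$ or differential, and the proofs use none of these results.

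**Contribution.**

1. Proposition 3.2 derives the three methods from one construction. They correspond to three ways of perturbing a feature: reweighting, transporting and resampling it.
2. Theorem 3.3 shows that pooling forces a rule to satisfy equations that are linear in the density. Theorem 3.4 shows that invariance leaves only three families of such equations.
3. Theorem 3.5, our main result, lists all admissible rules.
4. Corollary 3.7 characterizes each method and shows that their weaknesses cannot all be avoided at once.

## 2 Preliminaries

Let $\mathcal P$ be the set of positive smooth functions on $I^d$, with the topology of uniform convergence of all derivatives. An element of $\mathcal P$ stands for the probability law proportional to it, so $1$ is the uniform law. The axioms are imposed only on $\mathcal P$. The classification therefore also applies to the restriction to $\mathcal P$ of a method defined on a larger class.

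### 2.1 Three Additive Explanations

In each case $f_\emptyset=\mathbb E_p[f]$, and $p$ is normalized.

**ANOVA.** The additive part of (1) is the orthogonal projection of $f$ onto $\mathcal A$ in $L^2(p)$. Equivalently, $\mathbb E_p[g\mid X_i]=0$ for all $i$. This is the generalized ANOVA problem truncated at interaction order one, the case $K=1$ of Ferrere et al. (2026a).

**ALE.** For smooth $f$, one sets $f_i'(x)=\mathbb E_p[\partial_i f\mid X_i=x]$. With $\pi_i=p/p_i$, this reads

$$f_i(x)=\int (f\pi_i)(x,\mathbf x_{-i})\,d\mathbf x_{-i}-\int_{-1}^x\!\int (f\,\partial_i\pi_i)(t,\mathbf x_{-i})\,d\mathbf x_{-i}\,dt+\text{const},\tag{2}$$

which makes sense for every $f\in L^2$.

**PD.** One sets

$$f_i(x)=\int f(x,\mathbf x_{-i})\,p_{-i}(\mathbf x_{-i})\,d\mathbf x_{-i}+\text{const}.\tag{3}$$

### 2.2 Admissible Rules

Let $\mathrm{Diff}$ be the group of smooth diffeomorphisms of $I$, increasing or decreasing. It acts on densities by $U_\phi u=|\phi'|\,u\circ\phi$.

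> **Definition 2.1.** A *rule* is a family of bounded linear operators $R_p:L^2\to\mathcal A$, indexed by $p\in\mathcal P$, with $R_{tp}=R_p$ for $t>0$. It is *admissible* if it satisfies the following axioms.
>
> **(A1) Faithfulness.** $R_pf=f$ for $f\in\mathcal A$, and $\mathbb E_p[R_pf]=\mathbb E_p[f]$ for all $f$.
>
> **(A2) Independence.** If $p$ is a product, $R_pf$ is the sum of the Hoeffding components of order at most one.
>
> **(A3) Units.** If $\Phi$ applies $\phi\in\mathrm{Diff}$ to $x_i$, then $R_{U_\phi^{(i)}p}(f\circ\Phi)=(R_pf)\circ\Phi$.
>
> **(A4) Pooling.** If $R_pf=R_qf$, then $R_{p+q}f=R_pf$.
>
> **(A5) Continuity.** The map $p\mapsto R_p$ is continuous in operator norm.

Axiom (A3) says that recording a feature on a logarithmic scale, or reversing its sign, only relabels the axis of its plot.

Axiom (A4) excludes a Simpson-type paradox, in which two populations give the same explanation of a model and their union gives another. It holds whenever the explanation is the unique minimizer of an expected loss or the unique solution of moment equations, provided that the loss or the moment functions do not involve $p$.

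## 3 Theoretical Characterization

We first construct $3^d$ admissible rules and then show that the list is complete. All proofs are in Appendix A.

### 3.1 Three Spaces of Perturbations

Let $E=C^\infty(I)$, and let $H_0^m$ be the closure of $C_c^\infty(-1,1)$ in the Sobolev space $H^m(I)$. The group $\mathrm{Diff}$ acts on linear maps $A:E\to L^2(I)$ by $\phi\cdot A=U_\phi AU_\phi^{-1}$.

**Definition 3.1.** We define

$$\begin{aligned}
\mathfrak s_{\rm ANOVA}&=\{u\mapsto au \;:\; a\in L^2(I)\},\\
\mathfrak s_{\rm ALE}&=\{u\mapsto (au)'+cu \;:\; a\in H_0^1,\ c\in\mathbb R\},\\
\mathfrak s_{\rm PD}&=\{u\mapsto a\textstyle\int u+cu \;:\; a\in L^2(I),\ \int a=0,\ c\in\mathbb R\}.
\end{aligned}$$

These are the infinitesimal changes of a density under reweighting, transport along a vector field, and resampling.

**Proposition 3.2.** *Let $\tau\in\{\mathrm{ANOVA},\mathrm{ALE},\mathrm{PD}\}^d$. For all $p\in\mathcal P$ and $f\in L^2$, there is a unique $R_p^\tau f\in\mathcal A$ such that*

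$$\langle f-R^\tau_pf,\;A^{(i)}p\rangle=0\qquad\text{for all } i\in[d],\ A\in\mathfrak s_{\tau_i}.\tag{4}$$

*The rules $R^\tau$ are admissible and pairwise distinct.*

Concretely, $R^\tau$ uses (2) for the features of type ALE and (3) for those of type PD. It then fits the remaining main effects to what is left of $f$ by least squares. The constant vectors $\tau$ give the three methods of Section 2.1.

### 3.2 The Classification Theorem

We call a linear space $\mathfrak g$ of linear maps $E\to L^2(I)$ *natural* if it has the following properties.

- **(G1)** It is invariant under $\mathrm{Diff}$ and closed under pointwise limits.
- **(G2)** It contains $\mathrm{Id}$ and an element $A_0$ with $A_01=x$.
- **(G3)** For some $C$ and $k$, we have $\|Au\|\le C\|A1\|\,\|u\|_{C^k}$ for all $A\in\mathfrak g$ and $u\in E$.

From now on, a *product* is a function $q_1\otimes\dots\otimes q_d$ with positive factors $q_i\in E$. The set of finite sums of products is denoted by $\mathcal M$.

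**Theorem 3.3 (Linearization).** *Let $d\ge3$ and let $R$ be admissible. For $i\in[d]$, let $\mathfrak g_i$ be the space of linear maps $A:E\to L^2(I)$ such that $\langle f-R_qf,A^{(i)}q\rangle=0$ for all $f\in L^2$ and $q\in\mathcal M$. Then $\mathfrak g_i$ is natural.*

**Theorem 3.4 (Rigidity).** *Every natural space is one of $\mathfrak s_{\rm ANOVA}$, $\mathfrak s_{\rm ALE}$ and $\mathfrak s_{\rm PD}$.*

One further candidate survives until the last step of the proof. The diffusion operators $u\mapsto(2au'+a'u)'$ form an invariant family, but they supply one equation too few, and the missing equation cannot be chosen invariantly.

Together, these two results give the classification.

> **Theorem 3.5 (Main Theorem).** *Let $d\ge3$. A rule is admissible if and only if it equals $R^\tau$ for some $\tau\in\{\mathrm{ANOVA},\mathrm{ALE},\mathrm{PD}\}^d$. In particular, exactly three admissible rules commute with permutations of the features: the ANOVA projection, accumulated local effects and partial dependence.*

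### 3.3 Choosing among the Rules

The first two terms below are adapted from Chen et al. (2020). The third property asks for control under the usual density assumption of the functional ANOVA literature.

**Definition 3.6.** A rule is

- *true to the model* if $f_i=0$ whenever $f$ does not depend on $x_i$;
- *true to the data* if $R_{p+\varepsilon}f\to0$ as $\varepsilon\downarrow0$ whenever $p\ge0$ is smooth, $p>0$ outside $[-\frac12,\frac12]^d$, and $fp=0$;
- *stable* if $\sup\{\|R_p\|: p\in\mathcal P,\ c_1\le p\le c_2\}<\infty$ for all $0<c_1<c_2$.

The second property says that values of the model in a region without data have no influence.

**Corollary 3.7 (Trilemma).** *Let $d\ge3$. No admissible rule has all three properties. Each pair of properties is satisfied by exactly one admissible rule:*

| Rule | True to the model | True to the data | Stable |
|---|---|---|---|
| ANOVA | no | yes | yes |
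| ALE | yes | yes | no |
| PD | yes | no | yes |

No symmetry between the features is assumed in this corollary.

## 4 Examples

**Analytical Case.** Take $p=1+\rho x_1x_2$ with $0<\rho<1$, and $f=x_1x_2$. Then $\mathbb E_p[X_2\mid X_1]=\rho X_1/3$ and $\mathbb E_p[X_2^2\mid X_1]=1/3$, and the same holds with the indices exchanged. Substitution in (4) shows that the first main effect of $R^\tau_pf$ is $c\,(x_1^2-\frac13)$, where

$$c=\rho/3,\quad \rho/6,\quad 0\qquad\text{for}\qquad\tau_1=\mathrm{ANOVA},\ \mathrm{ALE},\ \mathrm{PD}.\tag{5}$$

**Role of the axioms.** Without (A4), every convex combination of the three methods qualifies. Without (A3), every smooth kernel $K>0$ gives a rule satisfying the other axioms, through

$$f_i'(x)=\frac{\mathbb E_p[K(x,X_i)\,\partial_if(x,\mathbf X_{-i})]}{\mathbb E_p[K(x,X_i)]}.$$

Dropping either axiom thus leaves a continuum of rules.

**Truncated and full ANOVA.** Another candidate computes the full generalized ANOVA and keeps its terms of order at most one. This rule is $\mathcal T_pR_1\mathcal T_p^{-1}$, where $\mathcal T_p$ is the invertible operator of Ferrere et al. (2026a), so it satisfies (A5). By uniqueness of the decomposition, it satisfies (A1)–(A3) and is true to the model. It gives $c=\rho/3$ in (5), whereas no rule $R^\tau$ with $\tau_1=\mathrm{ANOVA}$ is true to the model (Section A.5).

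For $d\ge3$ it therefore violates (A4). The full decomposition survives pooling, but its main effects, reported alone, need not.

## 5 Discussion

**Conclusion.** With at least three continuous features, the admissible extensions of Hoeffding's main effects are the three methods already in use and their feature-by-feature combinations. The ANOVA projection is the only one that is both true to the data and stable. A method that avoids all three weaknesses in Corollary 3.7 must give up part of Definition 2.1.

**Limitations & Future Work.** The proof uses $d\ge3$ in Lemma A.1, and we leave $d=2$ open. We treat linear rules and main effects only. The analogous list for explanations with interaction terms is unknown. We also do not know whether (A2) or (A5) follows from the other axioms.

## Appendix A Proofs

### A.1 Proof of Proposition 3.2

Write a candidate solution as $f_\emptyset+\sum_i f_i$ with centered $f_i$. The choice $A=\mathrm{Id}$ in (4) gives $f_\emptyset=\mathbb E_p[f]$.

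If $\tau_i$ is ALE or PD and $c=0$, then $A^{(i)}p$ has zero integral in $x_i$. The corresponding equations therefore involve no unknown other than $f_i$. For PD they are equivalent to (3). For ALE, with $b=ap_i$, they read $\int f\,\partial_i(b\pi_i)=\int f_i\,b'$ for all $b\in H^1_0$, which is equivalent to (2).

Let $J$ be the set of features of type ANOVA. The remaining equations say that $f_\emptyset+\sum_{i\in J}f_i$ is the $L^2(p)$-projection of $f-\sum_{i\notin J}f_i$ onto the additive functions of $\mathbf x_J$. This projection is $(QpQ)^{-1}Qp$, where $Q$ is the Lebesgue projection onto that space and the inverse is taken on its range. Existence, uniqueness, (A1) and (A5) follow.

For positive $u\in E$, the map $A\mapsto Au$ sends each of the three spaces onto $L^2(I)$. So, when $p$ is a product, the functions $A^{(i)}p$ span $p\mathcal A$, which gives (A2).

Conjugation by $U_\phi$ replaces $a$ by $a\circ\phi$, $(a\circ\phi)/\phi'$ and $U_\phi a$ in the three spaces respectively. They are thus invariant, which gives (A3). The equations (4) are linear in $p$, which gives (A4). The rules are distinct by (5), applied to each feature. ∎

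### A.2 Proof of Theorem 3.3

By (A1), $R_p$ is a projection onto $\mathcal A$. Its adjoint $R_p^*$ is a projection onto $N_p:=(\ker R_p)^\perp$. The axioms give

$$p\in N_p,\qquad N_{U_\phi^{(i)}p}=U_\phi^{(i)}N_p,\qquad N_{p+q}\subseteq\overline{N_p+N_q},\tag{6}$$

and, for a product $q$,

$$N_q=q\mathcal A=\Big\{\sum_j b_j\otimes q_{-j}: b_j\in L^2(I)\Big\},\qquad q_{-j}=\bigotimes_{l\ne j}q_l.$$

By (A5), the relation $\nu\in N_p$ is closed under limits in $(\nu,p)\in L^2\times\mathcal P$. We will often use the following consequence of (6).

(★) *A bounded operator that is the identity on $N_p$ and zero on $N_q$ maps $N_{p+q}$ into $N_p$.*

Below, "small" means small in a suitable $C^k$ norm.

**Lemma A.1.** *Let $w$ be a product and let $\ell_j\in L^2(I)$ satisfy $\langle\ell_j,w_j\rangle=1$. There is a bounded projection onto $N_w$ that vanishes on $N_q$ whenever $q$ is a sum of products whose $j$-th factors are orthogonal to $\ell_j$ for every $j$.*

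*Proof.* Let $P_j$ be the projection $u\mapsto\langle\ell_j,u\rangle w_j$ acting on $x_j$. The operator

$$\prod_jP_j+\sum_i(\mathrm{Id}-P_i)\prod_{j\ne i}P_j$$

is a projection onto $N_w$. If $q$ is a product as in the statement, then $\prod_{j\ne i}P_j$ kills $b\otimes q_{-l}$ for all $i$ and $l$, because $d\ge3$ leaves an index $j\notin\{i,l\}$. Sums of products are handled by (6). ∎

**Lemma A.2.** *Let $\Pi$ be a bounded projection onto $N_p$. For all small $r$, the map $\Pi:N_{p+r}\to N_p$ is bijective, and $\|\nu-\Pi\nu\|\le\|\Pi\nu\|$ on $N_{p+r}$. If moreover $r\in\mathcal P$ and $\Pi N_r=0$, then for each $\alpha\in N_p$ there is a unique $\nu\in N_r$ with $\alpha+\nu\in N_{p+r}$.*

*Proof.* Let $\Delta=R^*_{p+r}-R_p^*$. By (A5), $\|\Delta\|\le 1/(2+2\|\Pi\|)$ for small $r$. For $\nu\in N_{p+r}$ we have $\nu-\Pi\nu=(\mathrm{Id}-\Pi)\Delta\nu$, whose norm is at most $\|\nu\|/2$. This gives the inequality and injectivity. On $N_p$, the operator $\Pi R^*_{p+r}=\mathrm{Id}+\Pi\Delta$ is invertible, which gives surjectivity. The last statement follows from (★) applied to $\mathrm{Id}-\Pi$. ∎

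A *frame* consists of a product $w$ and functions $\ell_j,\tilde\ell_j\in L^2(I)$ with

$$\langle\ell_j,1\rangle=\langle\tilde\ell_j,w_j\rangle=1,\qquad\langle\ell_j,w_j\rangle=\langle\tilde\ell_j,1\rangle=0.$$

Its *cone* $\mathcal C$ consists of the sums of products whose $j$-th factors are orthogonal to $\ell_j$ and $\tilde\ell_j$ for every $j$. Lemma A.1 gives a projection $\Pi$ onto $N_1=\mathcal A$ that kills $N_w$, and a projection $\tilde\Pi$ onto $N_w$ that kills $N_1$. Both kill $N_q$ for every $q\in\mathcal C$.

Finitely many products lie in a common cone as soon as, for each $j$, the span of their $j$-th factors does not contain $1$. Indeed, it suffices to choose $w_j$ outside the span of $1$ and these factors. Let $\mathcal M^\circ$ be the union of all cones. Every element of $\mathcal M$ can be moved into $\mathcal M^\circ$ by an arbitrarily small change of its factors.

In the next three lemmas, $\alpha\in\mathcal A$ is fixed.

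**Lemma A.3.** *There is a map $B$ on $\mathcal M^\circ$ such that $B(q)\in N_q$ and $\alpha+tB(q)\in N_{1+tq}$ for all small $t>0$. On each cone, $B$ is additive, positively homogeneous, and bounded by a multiple of some $C^k$ norm.*

*Proof.* Let $G(r)$ be the element $\nu\in N_r$ with $\alpha+\nu\in N_{1+r}$, whenever it exists and is unique. Fix a frame. By Lemma A.2, $G(r)$ is defined and $\|G(r)\|\le\|\alpha\|$ for all small $r\in\mathcal P$ with $\Pi N_r=0$.

Let $r_1,r_2$ be two such functions, and let $\Sigma$ be the inverse of $\Pi:N_{1+r_1}\to N_1$. The operator $\mathrm{Id}-\Sigma\Pi$ is zero on $N_{1+r_1}$ and the identity on $N_{r_2}$. Applying it to $\alpha+G(r_1+r_2)$ and using (★) gives $G(r_1+r_2)-G(r_1)\in N_{r_2}$. By symmetry,

$$G(r_1+r_2)-G(r_1)-G(r_2)\in N_{r_1}\cap N_{r_2}.\tag{7}$$

Fix a small $\varepsilon>0$, and then take $q,\bar q\in\mathcal C$ small enough. By Lemma A.2, $\tilde\Pi$ is injective on $N_{\varepsilon w}$ and on $N_{\varepsilon w+q}$. The intersection in (7) is therefore zero for the three pairs

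$$(\varepsilon w,\,q),\qquad(\varepsilon w+q,\,\bar q),\qquad(\varepsilon w,\,q+\bar q).$$

Comparing the two resulting expressions for $G(\varepsilon w+q+\bar q)$ gives $G(q+\bar q)=G(q)+G(\bar q)$.

Thus $G$ is additive and bounded on the intersection of $\mathcal C$ with a $C^k$ ball around $0$. It is then linear along rays in that ball. Set $B(q)=G(tq)/t$ for small $t$. This does not depend on the frame, because $G$ does not. ∎

**Lemma A.4.** *There are continuous linear maps $A_j:E\to L^2(I)$ such that $\mathbf A=\sum_jA_j^{(j)}$ agrees with $B$ on $\mathcal M^\circ$. Moreover, $\mathbf Aq\in N_q$ for all $q\in\mathcal M$.*

*Proof.* Let $E_+$ be the set of positive nonconstant elements of $E$. Call a map on $E_+$ *weakly additive* if it is additive on the pairs $u,v$ with $1\notin\mathrm{span}(u,v)$. By Lemma A.3, $B$ is defined on products with factors in $E_+$ and is weakly additive in each factor.

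We use the following observation: *if $u\mapsto u\otimes z(u)$ is weakly additive, then $z$ is constant.* Indeed, $z(u)=z(u+v)=z(v)$ when $1,u,v$ are linearly independent, and any two elements of $E_+$ can be compared in this way with a third.

Write $B(q)=\sum_jb_j(q)\otimes q_{-j}$. Taking the $j$-th tensor factor modulo $\mathbb Rq_j$ removes every term but the $j$-th. The observation then shows that the class of $b_j(q)$ modulo $\mathbb Rq_j$ depends only on $q_j$.

Fix $e\in E_+$ with $\|e\|=1$. For $u\in E_+$, define $A_ju$ by integrating $B(e\otimes\dots\otimes u\otimes\dots\otimes e)$, with $u$ in position $j$, against $e$ in all the other variables. Then $A_jq_j\equiv b_j(q)$ modulo $\mathbb Rq_j$, so

$$B(q)-\sum_jA_jq_j\otimes q_{-j}=c(q)\,q$$

for a scalar $c(q)$. By the observation, $c$ is constant, and we absorb it into $A_1$.

Each $A_j$ is weakly additive and positively homogeneous. Suppose that two finite sums of elements of $E_+$ are equal, say $\sum u_l=\sum v_l$. Choose $y\in E_+$ outside the span of $1$ and of all these functions. Adding the terms to $y$ one at a time gives

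$$A_jy+\sum A_ju_l=A_j\Big(y+\sum u_l\Big)=A_jy+\sum A_jv_l.$$

Hence $A_j$ extends linearly to $\mathrm{span}\,E_+=E$.

Take a frame whose cone contains $e^{\otimes d}$. By Lemma A.3, $A_j$ is bounded near $e$ in the closed subspace $\{\ell_j,\tilde\ell_j\}^\perp$ of $E$. This subspace has finite codimension, so $A_j$ is continuous on $E$. Additivity on cones gives $\mathbf A=B$ on $\mathcal M^\circ$. The relation $\mathbf Aq\in N_q$ extends to $\mathcal M$ by perturbing the factors. ∎

**Lemma A.5.** *We have $\mathbf A1=\alpha$.*

*Proof.* Let $\omega=\alpha-\mathbf A1\in N_1$. Fix a frame with a nonempty cone, and $q\in\mathcal C$. Since $w\in\mathcal M^\circ$, both $\alpha+\varepsilon\mathbf Aw$ and $\mathbf A(1+\varepsilon w)$ lie in $N_{1+\varepsilon w}$ for small $\varepsilon>0$. Hence

$$\omega\in N_{1+\varepsilon w}\qquad\text{for all small }\varepsilon>0.\tag{8}$$

We show that $\omega\in N_{1+tq}$ for every $t\ge0$. The set of such $t$ is closed and contains $0$, so it suffices to show that it is open to the right.

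Suppose that $\omega\in N_p$ with $p=1+tq$. Let $r=w+sq$, with $s>0$ so small that $\tilde\Pi:N_r\to N_w$ has a bounded inverse $\tilde\Sigma$. Then $R_p^*(\mathrm{Id}-\tilde\Sigma\tilde\Pi)$ is a projection onto $N_p$ that kills $N_r$. By Lemma A.2, for each small $\varepsilon>0$ there is $\nu\in N_r$ with

$$\omega+\nu\in N_{p+\varepsilon r},\qquad p+\varepsilon r=1+\varepsilon w+(t+\varepsilon s)q.$$

Applying (★) with $\Pi+\tilde\Pi$ gives $\omega+\tilde\Pi\nu\in N_{1+\varepsilon w}$. By (8), $\tilde\Pi\nu$ lies in $N_{1+\varepsilon w}\cap\ker\Pi$, which is zero by Lemma A.2. Therefore $\nu=0$. Applying (★) with $\mathrm{Id}-\tilde\Pi$ now gives $\omega\in N_{1+(t+\varepsilon s)q}$, as required.

Since $N_{1+tq}=N_{q+1/t}$, letting $t\to\infty$ yields $\omega\in N_q$. Thus $\omega=\Pi\omega=0$. ∎

*Proof of Theorem 3.3.* By definition, $A\in\mathfrak g_i$ if and only if $A^{(i)}q\in N_q$ for all $q\in\mathcal M$. Property (G1) and the inclusion $\mathrm{Id}\in\mathfrak g_i$ follow from (6) and the closedness of $N_q$.

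Apply Lemmas A.4 and A.5 with $\alpha=x_i$, so that $A_i1=x+\text{const}$. Let $\phi(x)=-x$. Conjugating $\mathbf A$ by $U_\phi^{(i)}$ preserves the relation $\mathbf Aq\in N_q$ and changes only the term $A_i$. Hence $A_0=\frac12(A_i-\phi\cdot A_i)$ belongs to $\mathfrak g_i$, and $A_01=x$. This proves (G2).

For (G3), fix $e\in E_+$ and $\ell\perp e$ with $\langle\ell,1\rangle=1$. Let $\Pi$ be the projection of Lemma A.1 for $w=1$ and $\ell_j=\ell$. Take $u>0$ small and orthogonal to $\ell$, and let $q$ be the product with factor $u$ in position $i$ and $e$ elsewhere. For $A\in\mathfrak g_i$, Lemma A.2 applied to $\nu=A^{(i)}(1+q)$ gives

$$\|A^{(i)}q\|\le\|A^{(i)}1\|.$$

The required smallness does not depend on $A$. By scaling, (G3) holds for all positive $u\perp\ell$. A general $u\ne0$ equals $\langle\ell,u\rangle1+u_+-u_-$, where $u_\pm$ are positive, orthogonal to $\ell$, and of $C^k$ norm $O(\|u\|_{C^k})$. For this, take $u_-$ to be a suitable multiple of $e$. This proves (G3). ∎

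### A.3 Proof of Theorem 3.4

Let $\mathfrak g$ be natural. By (G3),

$$A\in\mathfrak g,\quad A1=0\quad\Longrightarrow\quad A=0.\tag{9}$$

The map $A\mapsto A1$ sends each space of Definition 3.1 onto $L^2(I)$. It therefore suffices to show that $\mathfrak g$ *contains* one of them.

Let $\mathrm{Diff}_c$ be the group of diffeomorphisms equal to the identity near $\pm1$, and let $Su(x)=\int_I\mathrm{sign}(x-y)u(y)\,dy$.

**Lemma A.6.** *Every $A\in\mathfrak g$ has a unique expression*

$$Au=\gamma_+u(1)+\gamma_-u(-1)+\gamma\int u+\sigma\,Su+\sum_{j=0}^kc_ju^{(j)},\tag{10}$$

*with coefficients in $L^2_{\rm loc}(-1,1)$.*

*Proof.* Fix a compact interval $J\subset(-1,1)$. Let $h$ be smooth and supported in the interior of $J$, and let $\bar h\in E$ vanish near $J$ and at $\pm1$. Assume first that both are small. Define diffeomorphisms by $\phi^{-1}(x)=x\pm h(x)$ and $\psi^{-1}(x)=x\pm\bar h(x)$. They have disjoint supports, so the element $\phi\cdot(\psi\cdot A)-\phi\cdot A-\psi\cdot A+A$ of $\mathfrak g$ equals

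$$(U_\phi-\mathrm{Id})A(U_\psi^{-1}-\mathrm{Id})+(U_\psi-\mathrm{Id})A(U_\phi^{-1}-\mathrm{Id}).$$

Sum over the four choices of signs. Since $U_\phi^{-1}1=1\pm h'$, and likewise for $\psi$, the sum kills $1$. By (9) it vanishes. Its two terms take values with disjoint supports, so each vanishes. Now

$$\sum_\pm(U_\psi^{-1}-\mathrm{Id})\,x=(\bar h^2)',\qquad \sum_\pm\langle(U_\phi-\mathrm{Id})v,x^2\rangle=2\langle v,h^2\rangle.$$

It follows that $\langle A(\bar h^2)',h^2\rangle=0$. By homogeneity and polarization, $A(\bar h_1\bar h_2)'=0$ on $J$ for any two functions $\bar h_1,\bar h_2$ of the above type, of any size.

Every $F\in E$ that vanishes near $J$ and has double zeros at $\pm1$ is such a product. Indeed,

$$F=\frac F{1-x^2}\cdot(1-x^2)\chi$$

for a cutoff $\chi$ that equals $1$ on the support of $F$ and vanishes near $J$. Thus, for $u$ vanishing near $J$, the restriction of $Au$ to $J$ depends only on $u(\pm1)$ and on the integrals of $u$ on the two sides of $J$. This determines $\gamma_\pm,\gamma,\sigma$ uniquely on $J$, and hence consistently on $(-1,1)$.

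The remainder $D$ is local and bounded from $C^k$ to each $L^2(J)$. We conclude in the manner of Peetre (1959). Choose $c_0,\dots,c_k$ recursively so that $\tilde D=D-\sum_jc_j\partial^j$ kills the polynomials of degree at most $k$.

On a subinterval of $J$ of length $\delta$, the function $\tilde Du$ is unchanged if we subtract from $u$ its Taylor polynomial of degree $k$ and multiply by a cutoff at scale $\delta$. The resulting function has $C^k$ norm $O(\delta)$. Summing squares over $O(1/\delta)$ subintervals gives $\|\tilde Du\|^2_{L^2(J)}=O(\delta)$. So $\tilde D=0$. ∎

**Transformation rules.** Say that $c_j$ has order $j$ and that the other four coefficients have order $-1$. A map $\phi\in\mathrm{Diff}_c$ transforms each coefficient of order $-1$, and the highest nonzero $c_j$, by

$$c\longmapsto(\phi')^{-j}\,c\circ\phi,\qquad j=\text{order of }c.\tag{11}$$

Where $\phi$ is affine, (11) holds for all coefficients. The reflection $x\mapsto-x$ sends $\gamma,\sigma,c_j$ to $\check\gamma,-\check\sigma,(-1)^j\check c_j$, where $\check c(x)=c(-x)$.

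A translation or dilation that maps a compact subinterval of $(-1,1)$ into $(-1,1)$ extends to an element of $\mathrm{Diff}_c$. This has two consequences.

**(a)** *An operator of the form (10) that is invariant under $\mathrm{Diff}_c$ is a multiple of $\mathrm{Id}$, even if its coefficients are distributions.* Translations force all coefficients to be constant, and dilations remove all but $c_0$. In the same way, a single coefficient of nonzero order that is invariant under (11) vanishes.

**(b)** *If $A\in\mathfrak g$ has compactly supported coefficients, we may translate them, dilate them according to (11), or convolve them with a test function, and remain in $\mathfrak g$*, provided that the supports stay in $(-1,1)$. For convolutions, use Riemann sums and (G1).

Let $\mathfrak h$ be the space of elements of $\mathfrak g$ with coefficients in $C_c^\infty(-1,1)$.

**Lemma A.7.** *The space $\mathfrak h$ is nonzero, and $\gamma_+=\gamma_-=0$ on $\mathfrak h$.*

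*Proof.* The operator $A_0$ is not a multiple of $\mathrm{Id}$. By (a), some $\phi\cdot A_0-A_0$ with $\phi\in\mathrm{Diff}_c$ is nonzero. Its coefficients have compact support, and (b) allows us to mollify them. So $\mathfrak h\ne0$.

Let $A\in\mathfrak h$. After a dilation, its coefficients are supported in $(-\frac14,\frac14)$. Take $\psi$ equal to the identity on $[-1,\frac12]$, with $\psi'(1)\neq1$. Then $\psi\cdot A-A$ is the operator $u\mapsto\gamma_+u(1)$ times a nonzero constant. This operator is therefore in $\mathfrak g$, and by reflection so is $u\mapsto\check\gamma_+u(-1)$.

Convolve the first with $\check\gamma_+$, convolve the second with $\gamma_+$, and subtract. We obtain the operator

$$u\mapsto(\gamma_+*\check\gamma_+)\,(u(1)-u(-1)),$$

which kills $1$. By (9), $\|\gamma_+\|^2=(\gamma_+*\check\gamma_+)(0)=0$. The argument for $\gamma_-$ is the same. ∎

**Lemma A.8.** *Either $\mathfrak g\supseteq\mathfrak s_{\rm PD}$, or there are $m\ge0$ and constants $\kappa_0\ne0,\kappa_1,\dots,\kappa_m=1$ such that $\mathfrak g$ contains*

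$$D_a:u\mapsto\sum_{j=0}^m\kappa_j\,a^{(m-j)}u^{(j)}\qquad\text{for all }a\in H_0^m.$$

*In the second case, for all $\phi\in\mathrm{Diff}$ and all distributions $a$ on $(-1,1)$,*

$$\phi\cdot D_a=D_{\phi\cdot a},\qquad\text{where }\ \phi\cdot a=(\phi')^{-m}a\circ\phi.\tag{12}$$

*Proof.* List the coefficients as $\gamma,\sigma,c_0,\dots,c_k$. Choose the earliest position in this list such that the space $\mathfrak m$ of elements of $\mathfrak h$ whose later coefficients all vanish is nonzero. The space $\mathfrak m$ is invariant under $\mathrm{Diff}$. Let $a$ denote the coefficient in the chosen position, and $m\ge-1$ its order. By minimality, $A\mapsto a$ is injective on $\mathfrak m$. Let $\mathcal V$ be its image.

*The other coefficients are derivatives of $a$.* Take nonzero $A,\tilde A\in\mathfrak m$ with coefficients supported in $(-\frac14,\frac14)$. By (b) and injectivity, $\tilde a*A=a*\tilde A$. So, for a coefficient $c$ of order $j$, the ratio of Fourier transforms $\mu=\hat c/\hat a$ is a meromorphic function that does not depend on $A$.

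Dilations give $\mu(\xi)=s^{m-j}\mu(\xi/s)$ for $s\ge1$. Hence $\mu$ is a multiple of $\xi^{m-j}$, and $c$ is a fixed multiple of $a^{(m-j)}$. By dilation, this holds on all of $\mathfrak m$.

*The nonlocal terms.* Suppose that the chosen position is not $\gamma$. The reflection sends $a$ to $(-1)^m\check a$ and $\gamma$ to $\check\gamma$. The relation $\gamma=\kappa a^{(m+1)}$, applied to the reflected operator, gives $\check\gamma=-\check\gamma$. So $\gamma=0$.

Next, let $A_s$ be the dilate of $A\in\mathfrak m$, with coefficients $s\sigma(sx)$ and $s^{-j}c_j(sx)$. Since $S1=2x$, we have $\|A_s1\|=O(s^{-1/2})$ as $s\to\infty$. If $u=0$ and $Su=1$ near $0$, then $\|A_su\|=s^{1/2}\|\sigma\|$ for large $s$. By (G3), $\sigma=0$.

Thus $\mathfrak m$ consists either of the operators $u\mapsto a\int u$, with $m=-1$, or of operators $D_a$, with $m\ge0$. In both cases $a$ ranges over $\mathcal V$. In the second case $\kappa_0\neq0$ by (9).

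*Density of $\mathcal V$.* Let $T$ be a distribution on $(-1,1)$ that annihilates $\mathcal V$. Differentiating (11) along the flow of $v\in C_c^\infty(-1,1)$ gives $\langle T,va'-mv'a\rangle=0$. Hence

$$(m+1)a'T+maT'=0\qquad\text{for all }a\in\mathcal V.$$

If $m=-1$, then $T$ is constant, since at each point some $a\in\mathcal V$ is nonzero. The closure of $\mathcal V$ in $L^2(I)$ then contains all functions of integral zero. By (G1) and (G2), $\mathfrak g\supseteq\mathfrak s_{\rm PD}$.

If $m\ge0$, eliminating $T'$ gives $(a'\tilde a-a\tilde a')T=0$ for all $a,\tilde a\in\mathcal V$. For $a\ne0$, this Wronskian is not identically zero when $\tilde a$ is a suitable small translate of $a$. Otherwise $a$ would be an exponential on each component of $\{a\ne0\}$, which is incompatible with compact support. By invariance, at each point of $(-1,1)$ some such Wronskian is nonzero. So $T=0$.

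By the Hahn–Banach theorem, $\mathcal V$ is dense in $H_0^m$. Then (G1) gives $D_a\in\mathfrak g$ for all $a\in H_0^m$. Identity (12) holds on $\mathcal V$. By continuity it holds on test functions, and then on distributions. ∎

*Proof of Theorem 3.4.* It remains to treat the second case of Lemma A.8. If $m=0$, then $\mathfrak g\supseteq\mathfrak s_{\rm ANOVA}$.

Let $m\ge1$. Take a test function $a$ and an increasing $\phi\in\mathrm{Diff}$, and write $a=\phi\cdot b$. For $0\le j<m$, identity (12) gives

$$\int\phi(x)^j\,(D_a\phi')(x)\,dx=\int x^jD_b1\,dx=\kappa_0\int x^jb^{(m)}\,dx=0.$$

Every $F\in E$ with $F'>0$ is an affine image of such a $\phi$. Consequently,

$$\int F^j\,D_aF'=0\qquad(0\le j<m).\tag{13}$$

This identity is polynomial in $F$ and holds on an open set, so it holds for all $F\in E$.

**Case $m=1$.** Taking $j=0$ in (13) gives $\kappa_0=1$. So $D_au=(au)'$ and $\mathfrak g\supseteq\mathfrak s_{\rm ALE}$.

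**Case $m\ge3$.** Let $\Theta(\xi,\eta)=\sum_j\kappa_j(-\xi-\eta)^{m-j}\eta^{j+1}$, so that

$$\int e^{\xi x}D_a(e^{\eta x})'=\Theta(\xi,\eta)\int a\,e^{(\xi+\eta)x}.$$

Polarizing (13) for $j=1$ and $j=2$ gives

$$\Theta(\xi,\eta)=-\Theta(\eta,\xi),\qquad\Theta(\xi+\eta,\zeta)+\Theta(\eta+\zeta,\xi)+\Theta(\zeta+\xi,\eta)=0.$$

Differentiate the second identity in $\zeta$ at $0$ and use the first. This yields $(\partial_\eta-\partial_\xi)\Theta=\kappa_0(-\xi-\eta)^m$. Since $\Theta(\xi,0)=0$, we obtain $\Theta=\kappa_0\,\eta\,(-\xi-\eta)^m$. This polynomial is not antisymmetric, a contradiction.

**Case $m=2$.** The space $\mathfrak k=\{D_a+c\,\mathrm{Id}:a\in H_0^2,\ c\in\mathbb R\}$ is invariant, and $\{A1:A\in\mathfrak k\}=\{x\}^\perp$. By (9), the quotient $\mathfrak g/\mathfrak k$ is the line spanned by $A_0$. The group $\mathrm{Diff}$ acts on it by a character $\lambda$.

We first show that $\lambda=1$ on $\mathrm{Diff}_c$. Suppose that $\lambda(\phi)\ne1$ for some $\phi\in\mathrm{Diff}_c$. Then $\phi\cdot A_0-A_0$ spans the quotient. This operator is fixed by any conjugate of $\phi$ whose support is disjoint from that of $\phi$. Such a conjugate exists and has the same character, a contradiction.

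For $\phi\in\mathrm{Diff}_c$ we therefore have $\phi\cdot A_0-A_0=D_b+c\,\mathrm{Id}$. Outside the support of $\phi$ the left side has zero coefficients, so $b=0$ there and $c=0$. A highest coefficient of $A_0$ of order greater than two would be invariant under (11), hence zero by (a).

Let $a_0$ be the coefficient of $u''$ in $A_0$. Then $b=\phi\cdot a_0-a_0$. By (12), $A_0-D_{a_0}$ is invariant under $\mathrm{Diff}_c$, so it is a multiple of $\mathrm{Id}$ by (a). Evaluating at $1$ gives $\kappa_0a_0''=x+\text{const}$. Thus $a_0$ is a polynomial of degree three.

By (9), the reflection sends $A_0$ to $-A_0$, so $a_0$ is odd. A cubic cannot have two double zeros. Hence the pair $(a_0,a_0')$ is nonzero at both endpoints.

Finally, take $\phi$ equal to the identity near $-1$ and to $1+2(x-1)$ near $1$. We have $\phi\cdot a_0-\lambda(\phi)a_0\in H_0^2$. At $-1$ this forces $\lambda(\phi)=1$. At $1$ it then forces

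$$\big(a_0(1)/4,\ a_0'(1)/2\big)=\big(a_0(1),\ a_0'(1)\big),$$

which is impossible. ∎

### A.4 Proof of Theorem 3.5

The rules $R^\tau$ are admissible by Proposition 3.2. Conversely, let $R$ be admissible. By Theorems 3.3 and 3.4, $\mathfrak g_i=\mathfrak s_{\tau_i}$ for some type $\tau_i$. So $R_qf$ solves (4) for every $q\in\mathcal M$, and $R_q=R_q^\tau$ by uniqueness.

The tensor Bernstein polynomials of $p\in\mathcal P$ converge to $p$ together with all derivatives. They are sums of products with nonnegative factors, and adding a small constant to each factor shows that $\mathcal M$ is dense in $\mathcal P$. By (A5), $R=R^\tau$.

A permutation of the features permutes the entries of $\tau$, and the rules $R^\tau$ are distinct. So $R^\tau$ commutes with all permutations exactly when $\tau$ is constant. ∎

### A.5 Proof of Corollary 3.7

By Theorem 3.5, it suffices to prove the three statements below.

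*$R^\tau$ is true to the model if and only if no feature has type ANOVA.* Sufficiency follows from (2) and (3). Suppose, say, that $\tau_3=\mathrm{ANOVA}$, and take $p=1+\frac12x_1x_2x_3$ and $f=x_1x_2$. The inputs are pairwise independent, so $f_3=\mathbb E_p[f\mid X_3]=x_3/18\ne0$.

*$R^\tau$ is stable if and only if no feature has type ALE.* The operators (3) and the least-squares projection are uniformly bounded when $c_1\le p\le c_2$. Suppose that $\tau_1=\mathrm{ALE}$, and take

$$p=1+\tfrac12x_2\cos(n\pi x_1),\qquad f=x_2\sin(n\pi x_1).$$

Then $f_1'=\frac{n\pi}6\cos^2(n\pi x_1)$. So $\|R_p^\tau f\|\to\infty$ as $n\to\infty$, while $|f|\le1$ and $\frac12\le p\le\frac32$.

*$R^\tau$ is true to the data if and only if no feature has type PD.* Let $p$ and $f$ be as in Definition 3.6. All marginals $p_i$ and $p_{-i}$ are positive. Suppose that no feature has type PD. Since $fp=0$ and $f\,\partial_ip=0$ almost everywhere, the effects (2) under $p+\varepsilon$ are $O(\varepsilon)$ in $L^2$. Also $f\to0$ in $L^2(p+\varepsilon)$, so the least-squares part tends to zero in $L^2(p)$. On $\mathcal A$ this norm dominates a multiple of the Lebesgue norm, because $p$ is bounded below on the slabs $\{x_1\ge\frac34\}$ and $\{x_2\ge\frac34\}$. Hence $R^\tau_{p+\varepsilon}f\to0$.

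Conversely, suppose that $\tau_i=\mathrm{PD}$. Let $p$ vanish on $[-\frac12,\frac12]^d$, and let $f$ be the indicator of this cube. By (3), $f_i$ converges to a nonconstant step function, so $R^\tau_{p+\varepsilon}f$ does not tend to zero. ∎
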